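# FIELD-INDEPENDENT SIMULTANEOUS MATRIX COMPLETION IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soma [*Fast deterministic algorithms for matrix completion problems*, SIAM Journal on Discrete Mathematics, 28 (2014)] has given polynomial time algorithms for max-rank completion by rank-one matrices, for its skew-symmetric analogue and, over large enough fields, for simultaneous completion and multicast with linearly correlated sources. The values returned depend on the field.

We show that no algorithm can remove this dependence from simultaneous completion. Given two mixed matrices with constants in $\{0,\pm1\}$, it is undecidable whether one integer substitution maximizes both ranks over every field. This holds even if each field separately admits a simultaneous completion, and also for mixed skew-symmetric matrices. For a single mixed matrix, the problem is NP-hard. Its analogue over $\mathbf K[t]$, for a field $\mathbf K\ne\mathbb F_2$, is at least as hard as solving polynomial equations over $\mathbf K$, and so is undecidable over some Euclidean domains.

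As an application, it is undecidable whether a multicast network has one scalar linear code with integer coefficients that works over every field. Three sinks suffice with linearly correlated sources, and a constant number of sinks suffices with a single source.

**Key words.** matrix completion, mixed matrix, unimodular matrix, Hilbert's tenth problem, network coding

**AMS subject classifications.** 15A83, 11U05, 68Q17

## 1. Introduction.

A *max-rank completion* of a matrix with indeterminates is a substitution that makes the rank as large as possible. Soma [16] computes one in polynomial time for $B_0+x_1B_1+\cdots+x_nB_n$ when $B_1,\dots,B_n$ have rank one. He does the same when all the matrices are skew-symmetric and $B_1,\dots,B_n$ have rank two. Both algorithms work over every field and substitute only 0 and 1. He also completes $k$ matrices of the first kind simultaneously over any field with more than $k$ elements, and derives multicast codes from this.

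The field plays so small a role in these results that one may hope to choose the values once and for all. For integer input, a completion that is optimal over $\mathbb Q$ is already optimal in all but finitely many characteristics. If the exceptions could be removed, the resulting network code could be used with any alphabet field. We therefore study two problems.

**Universal completion:** Given matrices with integer constants and shared indeterminates, decide whether some integer substitution is a max-rank completion of each of them over every field.

**Universal multicast:** Given a multicast network, decide whether some scalar linear code with integer coefficients lets every sink decode over every field.

The first problem makes sense over any commutative ring in place of $\mathbb Z$. Over $\mathbf K[t]$, it asks for a polynomial substitution that is optimal at every value of the parameter $t$.

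### 1.1. Our Contribution.

Our hardness results concern *mixed matrices*, in which no indeterminate appears twice. These are the simplest instances of completion by rank-one matrices.

First, we prove that universal completion of two mixed matrices is undecidable (Theorem 3.3). The constants lie in $\{0,\pm1\}$, and the instances have a simultaneous completion over each field. If one constant may be an arbitrary integer, the rest of the instance can be fixed. Undecidability follows for two mixed skew-symmetric matrices, and for one matrix whose coefficients $B_1,\dots,B_n$ have rank at most two.

Second, we consider one mixed matrix. Over $\mathbb Z$, universal completion is NP-hard (Theorem 4.1). Over $\mathbf K[t]$ with $\mathbf K\neq\mathbb F_2$, it encodes any system of polynomial equations over $\mathbf K$ (Theorem 4.5). It is therefore undecidable over the Euclidean domain $\mathbb Q(s)[t]$. The recently announced solution of Hilbert's tenth problem over $\mathbb Q$ gives the same conclusion over $\mathbb Q[t]$. It is also undecidable over the polynomial ring in three variables over any field (Theorem 4.7). We do not determine whether the case of one matrix over $\mathbb Z$ is decidable.

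Finally, universal multicast with linearly correlated sources is NP-hard for two sinks and undecidable for three (Theorem 5.2). It is undecidable even for ordinary single-source multicast with a bounded number of sinks (Theorem 5.4), where the input is only a graph and a rate. All these networks are linearly solvable over each field.

### 1.2. Related Works.

Completion algorithms for mixed matrices are due to Geelen [7] and to Harvey, Karger and Murota [8]. The rank-one case was first solved by Ivanyos, Karpinski and Saxena [10]. The closest lower bound is that of Harvey, Karger and Yekhanin [9], who proved that simultaneous completion is NP-complete when the field is too small for the algorithm of [8]. That obstruction disappears in a larger field, whereas ours remains if any fixed finite set of characteristics is ignored.

Buss, Frandsen and Shallit [2] proved that rank *minimization* over $\mathbb Z$ is undecidable when indeterminates may repeat. Like them, we use Valiant's representation of polynomials by determinants [17]. With unrestricted repetition, this representation makes universal completion undecidable at once. The difficulty here is that a mixed matrix cannot use a value twice.

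Our instances ask for completions to unimodular matrices. Existence criteria are known for special patterns of prescribed entries; see Zhan [18] and Duffner and Silva [6]. Over a polynomial ring over a field, the case in which entire rows are prescribed is governed by the Quillen–Suslin theorem, for which Logar and Sturmfels [13] gave algorithms. In that case a unimodular completion exists whenever a nonsingular one exists over each residue field. Section 4 shows that, for general patterns and three variables, no decidable criterion can replace this one.

For networks with general demands, Dougherty, Freiling and Zeger [5] showed that scalar linear codes can express arbitrary polynomial systems. Kühne and Yashfe [11] and Li [12] proved undecidability for vector linear and for nonlinear codes, respectively. In those constructions, different sinks demand different messages. In ours, every sink demands the whole message.

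## 2. Preliminaries.

This section fixes the terminology and collects the known results that we use. All rings are commutative with identity.

### 2.1. Universal Completion.

In this paper, a *mixed matrix* over a ring $R$ is a matrix whose entries are elements of $R$ or distinct indeterminates. Different matrices may share indeterminates.

A substitution $\xi\in R^n$ is a *universal completion* of a matrix $A(x)$ if, for every homomorphism $h$ from $R$ to a field $\mathbf F$, the rank of $h(A(\xi))$ equals the rank of $h(A)$ over $\mathbf F(x)$. A universal completion of a collection is one substitution that is universal for each member.

A square matrix $A$ is *everywhere nonsingular* if $h(\det A)$ is a nonzero polynomial for every such $h$. Since every nonunit lies in a maximal ideal, we have the following.

**LEMMA 2.1.** *If $A$ is everywhere nonsingular, then $\xi$ is a universal completion of $A$ if and only if $\det A(\xi)$ is a unit.*

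The next observation turns equations into conditions of this form.

**LEMMA 2.2.** *Let $R=\mathbb Z$ and $\pi\ge3$, or let $R=D[t]$ for an integral domain $D$ and $\pi=t$. For every $c\in R$, the element $1+\pi c$ is nonzero, and it is a unit if and only if $c=0$.*

### 2.2. Read-Once Program.

A *read-once program* over $R$ is an acyclic directed multigraph with a *start* of in-degree zero and a distinct *end* of out-degree zero. Its edges are labeled by elements of $R$ or by distinct indeterminates. It *computes* the sum, over all paths from start to end, of the product of the labels on the path.

If two programs have no common indeterminate, their parallel and series compositions compute the sum and the product of their polynomials. In particular, an integer label $c$ can be replaced by a program with $O(\log(|c|+2))$ edges labeled $\pm1$.

**LEMMA 2.3** (Valiant [17]). *The polynomial computed by a read-once program is the determinant of a mixed matrix of linear order, whose constants are 0, 1 and the constant labels.*

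*Proof.* Subdivide every edge, keeping its label on the first half and labeling the second half by 1. Add an edge labeled 1 from the end to the start, and a loop labeled 1 at every other vertex. Take the weighted adjacency matrix. A cycle cover consists of one path from start to end, the added edge, and loops. The cycle through the start has odd length, so every cover has positive sign. ∎

### 2.3. Hilbert's Tenth Problem.

**THEOREM 2.4** (Davis, Putnam, Robinson and Matiyasevich; see [14]). *For every recursively enumerable set $S$ of positive integers, there is $\Phi\in\mathbb Z[y_1,\dots,y_r]$ such that a positive integer $\nu$ lies in $S$ if and only if $\Phi(\nu,y_2,\dots,y_r)$ has an integer zero.*

**THEOREM 2.5** (Denef [3, 4]). *Solvability of polynomial equations with coefficients in $\mathbb Z[s]$ is undecidable over $\mathbb Q(s)$, and over $\mathbf K[s]$ for every field $\mathbf K$.*

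The following result is from recent preprints. We use it only for the last assertion of Corollary 4.6.

**THEOREM 2.6** (OpenAI [15]; see also Bhargava and Burungale [1]). *It is undecidable whether a polynomial with integer coefficients has a rational zero.*

## 3. Universal Completion of Two Mixed Matrices.

We first show how to make many copies of a value while each indeterminate occurs in only two equations. We then encode an arbitrary Diophantine equation. Throughout the section, $R$ and $\pi$ are as in Lemma 2.2.

### 3.1. Copying by a Cycle of Divisibilities.

Let $k\geq1$, and take indeterminates $p_i,q_i,z_i$ with indices modulo $k$. Define

$$E_i:=z_i(1+\pi p_i)-p_i(1+\pi q_i),\qquad L_i:=q_i-p_{i+1}.\tag{3.1}$$

These are only $2k$ polynomials in $3k$ unknowns. Over $R$, however, their vanishing leaves a single degree of freedom.

**LEMMA 3.1.** *A substitution from $R$ satisfies $E_i=L_i=0$ for all $i$ if and only if all $3k$ values are equal.*

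*Proof.* Sufficiency is clear. For necessity, put $P_i:=1+\pi p_i\ne0$. The equations give $z_iP_i=p_iP_{i+1}$. Hence

$$P_{i+1}=(P_i-\pi p_i)P_{i+1}=P_i\,(P_{i+1}-\pi z_i).$$

Multiplying over all $i$ and cancelling $\prod_iP_i$, we find that each factor

$$P_{i+1}-\pi z_i=1+\pi(p_{i+1}-z_i)$$

is a unit. By Lemma 2.2, $z_i=p_{i+1}$ and this factor equals 1. Thus $P_{i+1}=P_i$, and so $p_{i+1}=p_i$. Finally, $q_i=p_{i+1}$. ∎

The polynomial $E_i=z_i+p_i(\pi z_i-\pi q_i-1)$ has a read-once program with internal vertices $a,b,c$ and edges

$$\text{start}\xrightarrow{z_i}a,\quad \text{start}\xrightarrow{q_i}b,\quad \text{start}\xrightarrow{-1}c,\quad a\xrightarrow{\pi}c,\quad b\xrightarrow{-\pi}c,\quad a\xrightarrow{1}\text{end},\quad c\xrightarrow{p_i}\text{end}.$$

### 3.2. Reduction from Diophantine Equations.

Let $\Phi\in R[y_1,\dots,y_r]$ with $r\ge1$. Write it as a sum of monomials, with powers spelled out as products, and append the terms $+y_j-y_j$ for every $j$. If $y_j$ now occurs $k_j$ times, take a separate system (3.1) with $k=k_j$. We call its indeterminates the *$j$th group*. Replace the occurrences of $y_j$ by the distinct indeterminates $z_i$ of that group, and let $\tilde\Phi$ be the resulting polynomial. Put

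$$g_1:=\prod(1+\pi E_i),\qquad g_2:=(1+\pi\tilde\Phi)\prod(1+\pi L_i),\tag{3.2}$$

where the products run over all indices of all groups.

Each factor in (3.2) has a read-once program. Within $g_1$, and within $g_2$, different factors have disjoint sets of indeterminates. Thus $g_1$ and $g_2$ have read-once programs $\Gamma_1$ and $\Gamma_2$. Let $A_1$ and $A_2$ be the corresponding mixed matrices of Lemma 2.3.

**LEMMA 3.2.** *The matrices $A_1$ and $A_2$ are everywhere nonsingular. A substitution is a universal completion of $\{A_1,A_2\}$ if and only if it is constant on each group, and its values $\eta_1,\dots,\eta_r$ on the groups satisfy $\Phi(\eta)=0$.*

*Proof.* Let $h$ be a homomorphism to a field. If $h(\pi)=0$, every factor in (3.2) maps to 1. Otherwise every factor maps to a nonconstant polynomial. Indeed, $E_i$ contains $-\pi p_iq_i$, while $L_i$ and $\tilde\Phi$ each contain a linear term with coefficient 1. This proves the first assertion.

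By Lemmas 2.1 and 2.2, a substitution is universal exactly when $\tilde\Phi$ and all $E_i$ and $L_i$ vanish. Lemma 3.1 completes the proof. ∎

We obtain the main theorem.

**THEOREM 3.3.** *It is undecidable whether two square mixed matrices over $\mathbb Z$ with constants in $\{0,\pm1\}$ have a universal completion. This holds under the promise that, over each field, some substitution makes both matrices nonsingular.*

*Moreover, for every recursively enumerable set $S$ of positive integers, there is a fixed pair of mixed matrices with one marked entry that has the following property. When the marked entry is set to a positive integer $\nu$, the pair satisfies the promise, and it has a universal completion if and only if $\nu\in S$.*

*Proof.* Take $\pi=6$, and replace the integer labels of $\Gamma_1,\Gamma_2$ by programs with labels $\pm1$. Undecidability follows from Lemma 3.2 and Theorem 2.4.

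To check the promise, note that $g_1=g_2=1$ in characteristics 2 and 3. Any other field has at least five elements. Over such a field, $g_1g_2$ is a nonzero polynomial of degree at most two in each indeterminate, so it is nonzero at some point.

For the second assertion, take $\Phi$ from Theorem 2.4. Lengthen the cycle of the first group by one, so that one of its indeterminates $z_i$ does not occur in $\tilde\Phi$. This indeterminate labels one edge of $\Gamma_1$ and no edge of $\Gamma_2$. Replace it by $\nu$. Lemma 3.1 then forces $\eta_1=\nu$. The term $-\pi p_iq_i$ of $E_i$ is unaffected, so the rest of the argument applies unchanged. ∎

The proof works with any positive multiple of 6 as $\pi$, and the characteristics dividing $\pi$ impose no condition. Hence the problem stays undecidable if the integer substitution is allowed to fail in a fixed finite set of characteristics.

**COROLLARY 3.4.** *Universal completion is undecidable for each of the following inputs:*

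1. *two mixed skew-symmetric matrices over $\mathbb Z$, that is, skew-symmetric matrices in each of which an indeterminate occupies at most one symmetric pair of positions;*
2. *one matrix $B_0+\sum_ix_iB_i$ over $\mathbb Z$ with $B_1,\dots,B_n$ of rank at most two;*
3. *two mixed matrices over $\mathbf K[t]$ with constants given in $\mathbb Z[t]$, for any fixed field $\mathbf K$.*

*Proof.* For the first, replace each $A_j$ by $\left[\begin{smallmatrix}0&A_j\\-A_j^\top&0\end{smallmatrix}\right]$. For the second, take the direct sum $A_1\oplus A_2$. For the third, apply Lemma 3.2 with $\pi=t$ and use Theorem 2.5. ∎

## 4. Universal Completion of One Mixed Matrix.

With only one matrix, we cannot impose both families of equations in (3.1). Instead, we use one dominant term to bound all the unknowns. For a list $c=(c_1,\dots,c_k)$, define

$$H_c(x):=\sum_{j=1}^k c_j\,x_1\cdots x_j=x_1\bigl(c_1+x_2(c_2+\cdots+x_kc_k)\bigr).\tag{4.1}$$

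The nested form gives a read-once program. This remains true if $c_k$ is itself computed by a read-once program in other indeterminates.

### 4.1. Completion over the Integers.

**THEOREM 4.1.** *Universal completion over $\mathbb Z$ is NP-hard for one everywhere nonsingular mixed matrix with constants in $\{0,\pm1\}$.*

*Proof.* We reduce from PARTITION: given positive integers $c_1,\dots,c_n$, decide whether $\sum_j\varepsilon_jc_j=0$ for some signs $\varepsilon_j$. Put $N:=\sum_jc_j$, $y_j:=x_1\cdots x_j$ and

$$f:=(4N+1)(y_n-1)+2\sum_jc_jy_j.$$

By (4.1) and Lemma 2.3, we can construct in polynomial time a mixed matrix with constants in $\{0,\pm1\}$ and determinant $1+6f$. At the all-one and all-zero substitutions, this determinant takes the coprime values $12N+1$ and $-24N-5$. So the matrix is everywhere nonsingular, and its universal completions are the integer zeros of $f$.

Suppose that $f=0$. Then $y_n$ is odd, so no $x_j$ is zero and $|y_j|\le|y_n|$ for all $j$. If $y_n\ne1$, then $|y_n-1|\ge|y_n|/2$, and

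$$(4N+1)|y_n-1|>2N|y_n|\ge\Bigl|2\sum_jc_jy_j\Bigr|,$$

a contradiction. Thus $y_n=1$, every $y_j$ is $\pm1$, and $\sum_jc_jy_j=0$.

Conversely, suitable signs may be normalized so that $\varepsilon_n=1$. With $\varepsilon_0:=1$, the substitution $x_j:=\varepsilon_{j-1}\varepsilon_j$ is then a zero of $f$. ∎

For completion by rank-one matrices, the length of the output also rules out a polynomial time search algorithm, without any complexity assumption.

**PROPOSITION 4.2.** *For $k\ge1$, the matrix $\left[\begin{smallmatrix}2&1\\0&3^kx+(3^k+1)/2\end{smallmatrix}\right]$ has a universal completion over $\mathbb Z$, and each such completion has $\Omega(3^k)$ bits.*

*Proof.* In characteristic 2, the rank is always one. In every other characteristic, the maximum rank is two. Hence $x$ is universal exactly when $3^kx+(3^k+1)/2=\pm2^e$ for some $e\ge0$. For a given $e$, such an integer $x$ exists exactly when $2^{e+1}\equiv\pm1\pmod{3^k}$. Since 2 is a primitive root modulo $3^k$, this means that $3^{k-1}$ divides $e+1$. ∎

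### 4.2. Completion over Polynomials in One Variable.

We begin with a standard normal form for polynomial systems.

**LEMMA 4.3.** *From a finite system of polynomial equations over a ring $R$, one can construct, with polynomially many operations, a matrix $C(y)=C_0+y_1C_1+\cdots+y_rC_r$ indexed by $\{0,\dots,n\}^2$, with $n,r\ge1$, such that:*

1. *the $(0,0)$ entry of $C(y)$ is the constant 1;*
2. *the system is solvable over $R$ if and only if $C(y)=uv^\top$ for some vectors $y,u,v$ over $R$.*

*Proof.* Introduce an unknown for each multiplication. The system becomes $\ell_i\ell_i'=\ell_i''$ for $i=1,\dots,n$, where all three expressions are affine and a linear equation has $\ell'_i=1$. Put $1,\ell_i,\ell_i',\ell_i''$ in positions $(0,0),(i,0),(0,i),(i,i)$, respectively. Put a new unknown in every other position.

If this matrix equals $uv^\top$, then $u_0v_0=1$ and $\ell''_i=u_iv_i=(u_iv_0)(u_0v_i)=\ell_i\ell'_i$. Conversely, a solution of the system gives $u=(1,\ell_1,\dots,\ell_n)^\top$ and $v=(1,\ell_1',\dots,\ell_n')^\top$, which determine the new unknowns. ∎

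Let $\mathbf K\neq\mathbb F_2$ be a field, and let $C(y)$ be as in the lemma with $R=\mathbf K$. Define

$$a_0:=1+t^{n+1},\qquad a_i:=t^i\quad(1\le i\le n),\qquad b_j(t):=a_j(t^{n+2})\quad(0\le j\le n).$$

The $a_i$ are linearly independent and have degree less than $n+2$. Hence the products $a_ib_j$ are linearly independent over $\mathbf K$. For a matrix $M$, write $\langle M\rangle:=\sum_{i,j}M_{ij}a_ib_j$.

Put $\Delta:=\deg a_0b_0$. Every product other than $a_0b_0$ vanishes at $t=0$ and has degree less than $\Delta$. The same therefore holds for $\langle C_1\rangle,\dots,\langle C_r\rangle$. The polynomial $\langle C_0\rangle$ has degree $\Delta$ and constant term 1.

Consider the lists

$$\begin{aligned}\alpha&:=(a_1,a_1,\dots,a_n,a_n,a_0),\\ \beta&:=(b_1,b_1,\dots,b_n,b_n,b_0),\\ \gamma&:=(\langle C_1\rangle,\langle C_1\rangle,\dots,\langle C_r\rangle,\langle C_r\rangle).\end{aligned}$$

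With three disjoint tuples of indeterminates $x,x',x''$, define

$$f:=x_1\cdots x_{2r}\,H_\alpha(x')H_\beta(x'')-H_\gamma(x)-\langle C_0\rangle.\tag{4.2}$$

The polynomial $f+\langle C_0\rangle$ is obtained from $H_{-\gamma}(x)$ by adding $H_\alpha(x')H_\beta(x'')$ to the last member of the list. So $f$ has a read-once program over $\mathbf K[t]$.

**LEMMA 4.4.** *The polynomial $f$ has a zero over $\mathbf K[t]$ if and only if $C(y)=uv^\top$ is solvable over $\mathbf K$.*

*Proof.* Take a zero of $f$. Setting $t=0$ shows that the product of the constant terms of all the unknowns is 1. In particular, every unknown is nonzero. Let $\delta$ be the sum of their degrees.

In each of $H_\alpha$ and $H_\beta$, the last summand has strictly larger degree than the others. The first term of (4.2) therefore has degree exactly $\Delta+\delta$. The second has smaller degree, and the third has degree $\Delta$. Hence $\delta=0$, and all the unknowns lie in $\mathbf K$.

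We can now write

$$x_1\cdots x_{2r}H_\alpha(x')=\sum_iu_ia_i,\qquad H_\beta(x'')=\sum_jv_jb_j,\qquad H_\gamma(x)=\sum_ky_k\langle C_k\rangle\tag{4.3}$$

with coefficients in $\mathbf K$. Then $f=\langle uv^\top-C(y)\rangle$, and linear independence gives $C(y)=uv^\top$.

Conversely, suppose that $C(y)=uv^\top$, so that $u_0,v_0\ne0$. Since $\mathbf K\ne\mathbb F_2$, every scalar is a sum of two nonzero scalars. Also, every sequence of nonzero scalars is the sequence of prefix products of some tuple. We can thus choose $x$ with nonzero entries to satisfy the third equation of (4.3), and then choose $x'$ and $x''$ to satisfy the first two. This gives $f=0$. ∎

Let $A$ be the mixed matrix with determinant $1+tf$ given by Lemma 2.3. As a polynomial in the unknowns, $1+tf$ has constant coefficient $1-t\langle C_0\rangle$. Its coefficient of $x_1\cdots x_{2r}x'_1x''_1$ is a power of $t$. These two coefficients generate the unit ideal, so $A$ is everywhere nonsingular. By Lemmas 2.1 and 2.2, its universal completions are the zeros of $f$. This proves the following theorem.

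**THEOREM 4.5.** *Let $\mathbf K\ne\mathbb F_2$ be a field. Solvability of polynomial systems over $\mathbf K$ reduces, with polynomially many operations, to universal completion of one everywhere nonsingular mixed matrix over $\mathbf K[t]$.*

Combining it with Theorems 2.5 and 2.6, we obtain the next statement.

**COROLLARY 4.6.** *It is undecidable whether a mixed matrix over $\mathbb Q(s)[t]$ can be completed to a unimodular matrix. By Theorem 2.6, the same holds over $\mathbb Q[t]$.*

### 4.3. Completion over Polynomials in Three Variables.

With more variables, no assumption on the field is needed.

**THEOREM 4.7.** *For every field $\mathbf K$, universal completion of one everywhere nonsingular mixed matrix over $\mathbf K[s,t_1,t_2]$, with constants given in $\mathbb Z[s,t_1,t_2]$, is undecidable.*

*Proof.* Apply Lemma 4.3 with $R=\mathbf K[s]$. This time put $a_i:=t_1^it_2^{n-i}$ and $b_j:=a_j^{\,n+1}$ for $0\le i,j\le n$, and define $\langle\cdot\rangle$ accordingly. The products $a_ib_j$ are distinct monomials of the same degree $n(n+2)$. The polynomial

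$$f:=\Bigl(\sum_ia_iu_i\Bigr)\Bigl(\sum_jb_jv_j\Bigr)-\sum_ky_k\langle C_k\rangle-\langle C_0\rangle$$

in the unknowns $u,v,y$ has a read-once program.

A solution of $C(y)=uv^\top$ over $R$ is a zero of $f$. Conversely, take a zero over $R[t_1,t_2]$. The homogeneous part of degree $n(n+2)$ in $t_1,t_2$ shows that the values of the unknowns at $t_1=t_2=0$ solve $C(y)=uv^\top$.

The coefficients of $1+t_1f$ include $1-t_1\langle C_0\rangle$ and $t_1a_nb_n$, which is a power of $t_1$. So the mixed matrix with determinant $1+t_1f$ is everywhere nonsingular, and its universal completions are the zeros of $f$. Theorem 2.5 finishes the proof. ∎

## 5. An Application to Network Coding.

We use the multicast model of [16, Section 3.3] with integer data. The network is an acyclic directed graph, and the message has $d$ coordinates. Each source holds prescribed integer linear forms in the message. Each edge carries one linear combination of the forms available at its tail.

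A choice of integer coefficients is a *universal code* if, over every field, every sink can recover the whole message. All our sinks have exactly $d$ incoming edges. The condition is then that the forms received by each sink have determinant $\pm1$.

### 5.1. Linearly Correlated Sources.

Let $A_1,\dots,A_k$ be everywhere nonsingular mixed matrices with constants in $\{0,\pm1\}$ and indeterminates $x_1,\dots,x_n$. After padding with identity blocks, they have a common order $m$. Write $A_j=Q_j+\sum_ix_iu_{ji}v_{ji}^\top$, where $u_{ji}$ and $v_{ji}$ are unit vectors or zero.

The message is $(\alpha,\beta,w)$, with blocks of lengths $n,n,m$, so $d=2n+m$. Define lists of $n+m$ forms as follows:

- $\Lambda_0$ consists of the coordinates of $\beta$ and $w$.
- For $j\geq1$, $\Lambda_j$ consists of the forms $\beta_i-v_{ji}^\top w$ and the coordinates of $Q_jw-\sum_i\alpha_iu_{ji}$.

All coefficients of these forms lie in $\{0,\pm1\}$.

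**LEMMA 5.1.** *Let $\lambda$ be a list of forms $\lambda_i=\mu_i\alpha_i+\mu'_i\beta_i$ for $i=1,\dots,n$, over $\mathbb Z$ or over a field. Then $\det(\lambda,\Lambda_0)=\pm\prod_i\mu_i$. If all $\mu_i$ are units and $\xi_i:=\mu'_i/\mu_i$, then*

$$\det(\lambda,\Lambda_j)=\pm\Bigl(\prod_i\mu_i\Bigr)\det A_j(\xi)\qquad(j\ge1).$$

*Proof.* The first identity is immediate. For the second, divide $\lambda_i$ by $\mu_i$ and perform the row operations

$$Q_jw-\sum_i\alpha_iu_{ji}+\sum_i(\alpha_i+\xi_i\beta_i)u_{ji}-\sum_i\xi_i(\beta_i-v_{ji}^\top w)u_{ji}=A_j(\xi)w.$$

The resulting matrix is block triangular with diagonal blocks $I,I,A_j(\xi)$. ∎

Construct a network with sinks $T_0,\dots,T_k$. For each $i$, a source holding $\alpha_i$ and $\beta_i$ has one edge to its own relay, and the relay has one edge to each sink. For each form in $\Lambda_j$, a source holding that form has one edge to $T_j$.

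In any code, $T_j$ receives scalar multiples of the forms in $(\lambda,\Lambda_j)$, where $\lambda_i$ is the form entering the $i$th relay. By Lemma 5.1, a universal code must have $\mu_i=\pm1$, and $\xi$ is then a universal completion of $A_1,\dots,A_k$. Conversely, a universal completion $\xi$ gives a universal code with $\lambda_i=\alpha_i+\xi_i\beta_i$. In the same way, a substitution over a field that makes all $A_j$ nonsingular gives a code over that field.

For $k=1$, such a substitution exists over each field, because the determinant is a nonzero polynomial of degree at most one in each indeterminate. Theorems 3.3 and 4.1 now yield the following.

**THEOREM 5.2.** *Universal multicast with linearly correlated sources is NP-hard for two sinks and undecidable for three sinks. Both statements hold for networks that are linearly solvable over each field and whose source forms have coefficients in $\{0,\pm1\}$.*

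### 5.2. A Single Source.

With a single source, we cannot prescribe the forms $\Lambda_j$. The graph can restrict their supports, and the sinks can require certain sets of forms to be bases. We show that these two kinds of constraint suffice. In this subsection, a vector is identified with its negative.

**LEMMA 5.3.** *Let $N\ge6$. Let $\varphi$ map the nonzero vectors of $\{0,\pm1\}^N$ into $\mathbb Z^N$, with $\operatorname{supp}\varphi(v)\subseteq\operatorname{supp}v$. Suppose that $\varphi$ maps bases of $\mathbb Z^N$ to bases of $\mathbb Z^N$. Then there is a diagonal matrix $D$ with diagonal entries $\pm1$ such that $\varphi(v)=\pm Dv$ whenever $v$ has a zero coordinate.*

*Proof.* The standard basis gives $\varphi(e_i)=\pm e_i$. By adjoining the unit vectors outside a set $I$ of coordinates, we obtain the following property.

(∗) If the restrictions of $|I|$ vectors to $I$ have determinant $\pm1$, so do the restrictions of their images.

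Taking $|I|=1$ shows that $\varphi(v)_i=\pm1$ on the support of $v$. After changing signs of coordinates, we may assume that $\varphi$ fixes the all-one vector $\mathbf 1$. We prove the assertion with $D$ the identity.

We use the following formula. Consider a tree on $I$ with a vector $e_i+\sigma_{ij}e_j$ for each edge $ij$, where $\sigma_{ij}=\pm1$. Choose $\kappa\in\{\pm1\}^I$ with $\kappa_i=-\sigma_{ij}\kappa_j$ on every edge. Then, for $w\in\mathbb Z^I$,

$$\det(\text{edge vectors},\,w)=\pm\,\kappa\cdot w.\tag{5.1}$$

Indeed, successive deletion of leaves shows that the determinant is $\pm1$ when $w$ is a unit vector. Both sides are linear in $w$ and vanish on the hyperplane spanned by the edge vectors.

*Vectors $e_i+e_j$.* Write $\varphi(e_i+e_j)=\pm(e_i+\sigma_{ij}e_j)$, and call the pair $ij$ *negative* if $\sigma_{ij}=-1$. Apply (∗) and (5.1) to a path with edges $ij,jk$ and to $\mathbf 1$. This gives $1-\sigma_{ij}-\sigma_{jk}=\pm1$. Hence distinct negative pairs are disjoint.

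Suppose that $ij$ is negative, and choose $a\notin\{i,j\}$. The pair $ai$ is not negative. Since $N\ge6$, there are two further indices $b,c$ such that $ab$ and $ac$ are not negative. Consider the tree with edges $ab,ac,ai,ij$, together with $\mathbf 1$. In the order $a,b,c,i,j$, the original vectors have $\kappa=(-1,1,1,1,-1)$ and determinant $\pm1$. Their images have $\kappa=(-1,1,1,1,1)$ and determinant $\pm3$, contradicting (∗). Thus $\varphi$ fixes every $e_i+e_j$.

*Vectors with at least three nonzero entries.* Let $v_l=0$, and put $\rho_i:=v_i\varphi(v)_i$ on the support of $v$. If $\rho$ is not constant, there are distinct $i,j,k$ with $\rho_i=\rho_j=-\rho_k$. On $I=\{i,j,k,l\}$, take $\kappa:=(v_i,v_j,-v_k,-v_i)$. Both signs occur in $\kappa$, so some tree on $I$ joins only vertices of opposite sign. Give each of its edges $ab$ the vector $e_a+e_b$, which $\varphi$ fixes. On $I$ we have $\kappa\cdot v=1$, whereas $\kappa\cdot\varphi(v)=\rho_i+\rho_j-\rho_k=\pm3$. This contradicts (∗). Hence $\varphi(v)=\pm v$.

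*Vectors $e_i-e_j$.* Write the image as $\pm(e_i+\sigma e_j)$, and choose a third index $k$. We already know that $e_j+e_k$ and $e_i-e_j+e_k$ are fixed. Since

$$\det\begin{bmatrix}1&\sigma&0\\0&1&1\\1&-1&1\end{bmatrix}=2+\sigma,$$

property (∗) forces $\sigma=-1$. ∎

To keep the number of sinks bounded, we apply this lemma to small sets of coordinates and let one sink test many of them at once.

**THEOREM 5.4.** *There is a constant $c$ such that universal multicast is undecidable for networks with one source, which holds the whole message, and at most $c$ sinks. This holds for networks that are linearly solvable over each field.*

*Proof.* Fix an undecidable recursively enumerable set $S$ of positive integers. Take the programs $\Gamma_1,\Gamma_2$ from the proof of the second part of Theorem 3.3. Their constant labels are $\pm1$, except for one edge labeled $\nu$.

*The matrices.* Replace that edge by a ladder with all labels 1. The ladder consists of paths $g_1\to\cdots\to g_\nu$ and $g'_\nu\to\cdots\to g'_1$ and rungs $g_i\to g'_i$. Join the tail of the replaced edge to $g_1$, and join $g'_1$ to its head. There are exactly $\nu$ paths through the ladder, so the computed polynomial is unchanged.

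Apply Lemma 2.3, and pad the two matrices with identity blocks so that both are indexed by the disjoint union of their index sets. Form $\Lambda_0,\Lambda_1,\Lambda_2$ as in Section 5.1.

Partition the message coordinates into blocks $X_0,\dots,X_\nu$. For $i\geq1$, the block $X_i$ contains the coordinates of $w$ indexed by $g_i$, $g'_i$ and the midpoints of $g_ig'_i$, $g_ig_{i+1}$ and $g'_{i+1}g'_i$, where these edges exist. All other coordinates lie in $X_0$. The block sizes are bounded independently of $\nu$. Each form in each $\Lambda_j$ is supported in some *window* $W_i:=X_i\cup X_{i+1}$, where $0\le i<\nu$.

Pad the matrices with a further identity block, and distribute the new coordinates so that every $X_i$ receives at least one and has a fixed size $h\ge3$. Each form in each $\Lambda_j$ now has a zero coordinate in any window containing its support.

*The network.* The source has one edge to each of $d$ nodes, which correspond to the coordinates. A *port with support $I$* consists of a node that has an edge from each coordinate node in $I$, followed by a single edge to a relay. A sink *reads* the port through one edge from this relay.

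Create one *fixed port* with support $\operatorname{supp}v$ for every nonzero $\{0,\pm1\}$-vector $v$ supported in a window. A vector that lies in two windows has only one port. Also create $n$ *free ports* with supports $\{\alpha_i,\beta_i\}$. There are two kinds of sink.

- For $j=0,1,2$, the sink $T_j$ reads the free ports and the fixed ports of $\Lambda_j$.
- There is a *test sink* for each parity and each basis of $\mathbb Z^{2h}$ consisting of $\{0,\pm1\}$-vectors. It reads a copy of this basis in every window whose index has that parity. These windows are disjoint. It also reads the unit vectors on the coordinates that they do not cover.

The number of sinks is independent of $\nu$.

*Correctness.* If each fixed port carries its own vector $v$, all test sinks can decode over every field. By Lemma 5.1 and Theorem 3.3, the network is therefore solvable over each field, and it has a universal code when $\nu\in S$.

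Conversely, suppose that a universal code exists. The test sink for the standard basis shows that the $d$ forms leaving the source are a basis of $\mathbb Z^d$. Take them as the coordinates. The fixed port of $v$ then carries a vector $\varphi(v)$ whose support lies in that of $v$. The matrix received by a test sink is block diagonal, so each of its blocks is unimodular. Hence Lemma 5.3 applies in each window $W_i$ and gives a sign matrix $D_i$.

For distinct $k,l\in W_i\cap W_{i+1}$, we have $D_i(e_k+e_l)=\pm\varphi(e_k+e_l)=\pm D_{i+1}(e_k+e_l)$. Thus $D_i$ and $D_{i+1}$ agree on the overlap up to one common sign. Negating them successively where necessary, we combine them into one sign matrix on all coordinates.

After this change of signs, the fixed ports of $\Lambda_j$ carry the forms of $\Lambda_j$ up to sign. The free ports still carry forms $\mu_i\alpha_i+\mu_i'\beta_i$. Lemma 5.1, applied to $T_0,T_1,T_2$, gives a universal completion of the two matrices. Therefore $\nu\in S$. ∎
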